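# An Exactly Faithful Distributed Implementation of Dual Decomposition, and the Need for Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex cost allocation among strategic agents. Tanaka, Farokhi and Langbort showed that dual decomposition with a Groves tax is asymptotically incentive compatible: the gain from cheating vanishes as the accuracy grows. We remove this gain at every finite accuracy $\varepsilon$. Our mechanism announces a random seed and calls dual decomposition as a subroutine. For every seed it terminates, returns a feasible $\varepsilon$-optimal decision, and makes faithful behavior an exact ex-post Nash equilibrium. The expected number of calls is polynomial in $\log(1/\varepsilon)$ and in the dimension $d$ of the feasible set, without smoothness or strong convexity. We also show that the seed is necessary. A deterministic mechanism with the same guarantees needs $\Omega(2^d)$ price, value and gradient queries, whatever its tax rule, and the base $2$ is optimal.

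## I. Introduction

Dual decomposition solves a large allocation problem without collecting its data in one place. A leader posts prices, each follower responds by solving a small private problem, and the prices are adjusted. A strategic follower may answer falsely, so the leader needs a tax that makes honest answers rational.

When the algorithm finds an exact optimum, the Vickrey-Clarke-Groves (VCG) tax does this, as shown by Parkes and Shneidman [3]. Dual decomposition stops short of the optimum, and VCG taxes need not be truthful at approximate solutions [7]. Tanaka, Farokhi and Langbort [1], [2] therefore introduced *asymptotic* incentive compatibility. In their main theorem [1, Theorem 1], stopping at duality gap $\varepsilon$ leaves each follower a gain of at most $\varepsilon$ from deviating. Later work couples VCG taxes with other distributed solvers [5], [6], and extends the asymptotic guarantee to malicious agents [4].

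Algorithmic mechanism design offers several routes to exact incentives. One can optimize exactly over a fixed range of decisions [7], [8]. For a grid in dimension $d$, however, cutting plane methods need about $2^d$ queries [12]. One can use lotteries and obtain truthfulness in expectation [9], [10]. The work closest to ours is Vöcking's approximation scheme for multi-unit auctions [11], which is truthful for every outcome of its coins. From it we take the idea of adding to the objective a randomly perturbed bonus for numbers with short binary expansions.

In this paper we obtain exact incentives for general convex costs and linear coupling constraints, at a cost polynomial in both $d$ and $\log(1/\varepsilon)$ (Theorem 1). The new ingredient is that the bonus for each coordinate is scaled according to the lengths of the preceding coordinates. An approximate solver can then find the exact optimum of the modified objective one coordinate at a time, with almost no branching. Only the running time is averaged over the seed.

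Finally, we show that no deterministic mechanism in the same query model can do this, even for consensus between two followers with smooth, well-conditioned costs (Theorem 2). The bound is not restricted to grids or to VCG taxes.

## II. A Short Review of Distributed Mechanisms

There are $N$ followers. Follower $i$ has a private type $\theta_i$ and a convex cost $v_i=v_i(\cdot\,;\theta_i):\mathbb R^{n_i}\to\mathbb R$. The leader wishes to solve

$$\min\ V(x):=\sum_{i=1}^N v_i(x_i)\quad\text{s.t.}\quad Rx=c, \tag{1}$$

where $x\in\mathbb R^n$ and $R$ has full row rank. The feasible set has dimension $d\ge1$. We assume that the set of minimizers is nonempty and bounded. This holds if the costs are strictly convex and a minimizer exists, as in [1].

A mechanism consists of an algorithm for the leader and a suggested strategy for each follower. After rounds of messages it produces a feasible decision $x$ and taxes $t_i$. Follower $i$ bears the net cost $v_i(x_i)+t_i$. As in [1], messages are real vectors, and a follower may deviate to any causal strategy. We count communication and not local arithmetic.

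**Definition 1.** A mechanism is *incentive compatible* if, for every type profile, no follower can lower his net cost by deviating while the others are faithful. It is *$\varepsilon$-efficient* if faithful play always ends with $V(x)$ within $\varepsilon$ of the optimal value of (1).

A deviating follower might keep an iterative algorithm from stopping. Our mechanism therefore names a default outcome, which remains in force unless the run is completed.

## III. Dual Decomposition

Write the feasible points as $x^0+Qy$ with $y\in\mathbb R^d$, where $x^0$ is the feasible point of least norm and $Q$ has orthonormal columns. Put $F(y)=V(x^0+Qy)$ and $F^*=\min F$. The sublevel sets of $F$ are compact, so there are $D,L\ge1$, depending on the types, such that

$$\{F\le F^*+1\}\subset[-D,D]^d,\qquad F\text{ is $L$-Lipschitz on }[-2D,2D]^d. \tag{2}$$

A *prefix* is a tuple $u=(y_1,\dots,y_j)$ with $0\le j\le d$. Let $F^*(u)$ be the minimum of $F$ over the vectors extending $u$. Computing it is again a problem of the form (1), with $j$ more rows. We write its constraints as $Ax=\beta$, where $A=[A_1\cdots A_N]$ has orthonormal rows.

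**Definition 2.** A *solver* is a deterministic protocol $\mathrm{Solve}(u,\delta)$ with the following property. If the followers are faithful, it stops and returns an extension $\bar y$ of $u$, together with the value $F(\bar y)$, such that $F(\bar y)\le F^*(u)+\delta$.

Dual decomposition is the basic example. Given a price $p$, follower $i$ reports

$$\hat x_i\in\arg\min_{x_i}\big(v_i(x_i)+p^TA_ix_i\big) \tag{3}$$

and its cost. The leader moves $p$ in the direction $A\hat x-\beta$, projects $\hat x$ onto the constraints, asks for the costs there, and stops once the duality gap is at most $\delta$.

The theorem of [1] relies on this iteration closing the gap. It does so, for example, if the costs are strictly convex, every price has a response, and the $\nu$-th price step has length $1/\nu$. The prices then approach the compact set of dual optima [13, Theorem 2.2], and the responses are continuous in the price.

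For explicit round counts we use the class of problems satisfying

$$\|x^0\|\le\Lambda,\qquad \Lambda^{-1}\|x_i\|^2-\Lambda\le v_i(x_i)\le\Lambda(1+\|x_i\|^2) \tag{4}$$

for a known $\Lambda\ge\max(n,2)$. These costs may have kinks and flat pieces. The next statement is a standard cutting plane argument.

**Proposition 1.** Under (4), one can take $D,L=\Lambda^{O(1)}$. There is a solver using only responses (3) and cost reports that takes $O(n\log(\Lambda/\delta))$ rounds, for $\delta\le1$ and prefixes with entries in $[-2D,2D]$.

*Proof.* By (4), the set $\{V\le t\}$ lies in the ball of radius $\sqrt{\Lambda(t+N\Lambda)}$. By (4) and convexity, $V$ is $O(\Lambda(N+\rho^2))$-Lipschitz on the ball of radius $\rho$. Since $F^*\le V(x^0)$, the first claim follows.

Likewise, $\|\beta\|$ and $F^*(u)\le V(A^T\beta)$ are at most $\Lambda^{O(1)}$. Choose $\rho=\Lambda^{O(1)}$ such that $\|\beta\|\le\rho$ and $\{V\le F^*(u)+1\}$ lies in the ball of radius $\rho$. Let $P=\Lambda^{O(1)}$ be a Lipschitz constant of $V$ on the ball of radius $2\rho$.

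The leader maximizes the dual function $q$ over $\|p\|\le P$ by the center of gravity method. If some response satisfies $A\hat x=\beta$, it is optimal and he stops. Otherwise, after $T$ steps with prices $p^\nu$ and responses $\hat x^\nu$, let

$$\hat q(p)=\min_{\nu\le T}\big[V(\hat x^\nu)+p^T(A\hat x^\nu-\beta)\big].$$

The observed values and supergradients are also valid for $\hat q$, so the run is a run of the method on $\hat q$. By (4) the responses have norm $\Lambda^{O(1)}$, so $|\hat q|\le B=\Lambda^{O(1)}$ on the price ball. For a concave function bounded in absolute value by $B$ in dimension at most $n$, the method has error at most $2B(1-1/e)^{T/n}$ [14, Theorem 2.1]. Thus $T=O(n\log(\Lambda/\delta))$ gives

$$\max_{\|p\|\le P}\hat q(p)\le\max_\nu q(p^\nu)+\delta\le F^*(u)+\delta .$$

By the minimax theorem and convexity of $V$, the leader can form from the reports a convex combination $\bar x$ of the responses with

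$$V(\bar x)+P\|A\bar x-\beta\|\le F^*(u)+\delta .$$

Then $\|\bar x\|\le\rho$. Its projection onto $Ax=\beta$ has norm at most $2\rho$ and lies at distance $\|A\bar x-\beta\|$ from it. The projection therefore costs at most $F^*(u)+\delta$, and one more round collects this cost. ∎

## IV. Exactly Faithful Implementation of Dual Decomposition

### A. A bonus for short numbers

Consider binary search for a real number $z$. Start with the interval $\mathbb R$ and split it at $0$. Split $[l,\infty)$ at $\max(1,2l)$, split $(-\infty,r)$ at $\min(-1,2r)$, and split a bounded interval $[l,r)$ at its midpoint. The split point belongs to the right part, and the search keeps the part containing $z$.

Let $a_k(z)$ be the $k$-th split point, and let $\mathbb D$ be the set of all split points. Each $a\in\mathbb D$ occurs at exactly one node of the search tree. The depth $k(a)\ge1$ of that node is the *rank* of $a$.

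**Proposition 2.**

(i) If $a$ has rank $k$ and $a\ne a_k(z)$, then some $a_h(z)$ with $h<k$ lies in the closed interval between $a$ and $z$.

(ii) If $|z|\le D$ and $D\ge1$, then $|a_k(z)|\le2D$ and $|a_k(z)-z|\le16D^22^{-k}$ for all $k$.

*Proof.* Since $a_k(a)=a$, the searches for $a$ and $z$ part at a common split point before step $k$. This proves (i).

For (ii), let $k_0$ be the step after which the interval is first bounded. Then $2^{k_0-2}=|a_{k_0}(z)|\le2D$, and no split point in the search is larger in absolute value. Before step $k_0$ the error is at most $D$. After step $k\ge k_0$ the interval has length at most $2D\,2^{k_0-k}$. In both cases the error is at most $2D\,2^{k_0-k}\le16D^22^{-k}$. ∎

Fix $\varepsilon\in(0,1]$ and a public *seed* $\tau\in[1,2]^d$. For $y\in\mathbb D^d$ define weights and bonuses by

$$\eta_1=\frac\varepsilon3,\qquad \eta_{j+1}=\frac{\eta_j}{32\,d\,k(y_j)^4},\qquad b_j(y)=\sum_{l=j}^d\frac{\tau_l\,\eta_l}{k(y_l)},$$

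with $b_{d+1}=0$. The weight $\eta_j$ depends only on $y_1,\dots,y_{j-1}$, and

$$0\le b_j(y)\le3\eta_j. \tag{5}$$

In particular $b_1\le\varepsilon$. Algorithm 1 minimizes $F-b_1$ exactly over the dense set $\mathbb D^d$.

### B. The mechanism

Steps marked (L) belong to the leader and steps marked (F) to the followers.

---

**Algorithm 1.** Distributed mechanism $M_{\varepsilon,\tau}$

1. (F) Report the costs at $x^0$. (L) Take $y=0$, with the taxes of line 4, as the default outcome.
2. (L, F) Compute $y=\mathrm{Search}(\emptyset)$.
3. (L) Broadcast the decision $x=x^0+Qy$. (F) Report $\hat v_i=v_i(x_i)$.
4. (L) Charge $t_i=\sum_{l\ne i}\hat v_l-b_1(y)$.

**Procedure** $\mathrm{Search}(u)$, for $u\in\mathbb D^{j-1}$

1. (L) If $j=d+1$, return $u$. Otherwise put $\eta=\eta_j$ and $\delta_k=\eta/(32dk^4)$ for $k\ge1$.
2. For $K=2,4,8,\dots$:
   - (L, F) Compute $\bar y=\mathrm{Solve}(u,\delta_K)$ and $g_0=F(\bar y)$.
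   - (L, F) For $k=1,\dots,K$, put $a_k=a_k(\bar y_j)$, and let $g_k$ be the value returned by $\mathrm{Solve}((u,a_k),\delta_K)$.
   - (L) Leave the loop if $g_{K/2}\le g_0+\eta/(2K)$.
3. (L) Put $m_k=g_k-\tau_j\eta/k$ for $1\le k\le K$, and $m=\min_km_k$. *Retain* those $a_k$ with $m_k\le m+4\delta_k$.
4. (L, F) Run $\mathrm{Search}(u,a_k)$ for each retained $a_k$, and return a result with the least value of $F-b_j$.

---

The values of $F$ needed in the last line are known exactly, since they are the numbers $g_k$ obtained when $j=d$.

**Theorem 1.** For any solver, the following hold for every type profile and every $\varepsilon\in(0,1]$.

(a) For every seed, $M_{\varepsilon,\tau}$ terminates under faithful play, is $\varepsilon$-efficient, and is incentive compatible.

(b) If $\tau$ is uniform on $[1,2]^d$, the expected number of solver calls under faithful play is at most $9d\bar K$, where

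$$\bar K=O\big(d\log(2d)+\log(LD/\varepsilon)\big).$$

Every call has tolerance at least $2^{-\bar K}$ and a prefix with entries in $[-2D,2D]$. Algorithm 1 does not use the values of $D$ and $L$.

(c) If (1) has a unique minimizer $x^*$, then $x\to x^*$ and $t_i\to\sum_{l\ne i}v_l(x_l^*)$ as $\varepsilon\to0$, uniformly in $\tau$.

The limit in (c) is the social choice function of [1, Theorem 1]. Thus the mechanisms converge to the same outcome as in [1], and each of them leaves zero gain from deviation.

*Proof.* **Step 1: termination.** Let $\bar K\ge2$ be the least power of two with

$$2^{\bar K/2}\ge192\,\bar KLD^2(32d\bar K^4)^d/\varepsilon. \tag{6}$$

Taking logarithms shows that $\bar K$ has the stated order.

Whenever the loop at $u$ stops, its test gives

$$m\le m_{K/2}\le F^*(u)+\delta_K+\frac{\eta}{2K}-\frac{2\tau_j\eta}K\le F^*(u)-\frac{\tau_j\eta}K-3\delta_K, \tag{7}$$

because $\tau_j\ge1$ and $\eta/(2K)\ge4\delta_K$. Hence a retained $a_k$ satisfies

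$$F^*(u,a_k)\le g_k\le m+4\delta_k+2\eta\le F^*(u)+\tfrac{17}8\eta .$$

Sum this along a visited prefix and use $\delta_K\le\eta$. Every $\bar y$ computed in line 2 of Search then satisfies

$$F(\bar y)\le F^*+\tfrac{17}8\sum_{l\le j}\eta_l\le F^*+\varepsilon,$$

so $\bar y\in[-D,D]^d$. By Proposition 2(ii), $|a_k|\le2D$. Replacing $\bar y_j$ by $a_{K/2}$ and using (2) gives

$$g_{K/2}\le g_0+16LD^22^{-K/2}+\delta_K. \tag{8}$$

Suppose inductively that the entries of $u$ have rank at most $\bar K$. Then $\eta\ge(\varepsilon/3)(32d\bar K^4)^{1-d}$. By (6), each of the last two terms of (8) is at most $\eta/(4K)$ when $K=\bar K$. The loop therefore stops with $K\le\bar K$, which continues the induction.

It follows that the search is finite. Each visited prefix accounts for at most $\sum_K(K+1)\le3\bar K$ calls, and all tolerances are at least $(\varepsilon/3)(32d\bar K^4)^{-d}\ge2^{-\bar K}$.

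**Step 2: exact minimization.** We prove by backward induction on $j$ that $\mathrm{Search}(u)$ minimizes $F-b_j$ over all extensions of $u$ in $\mathbb D^d$, and that the minimum is at most $F^*(u)$. This is trivial for $j=d+1$.

For $j\le d$, put

$$G(a)=F^*(u,a),\qquad S(a)=G(a)-\tau_j\eta/k(a).$$

The function $G$ is convex on $\mathbb R$, with minimum $F^*(u)$. We claim that every $a\in\mathbb D$ that is not retained satisfies

$$S(a)\ge m+3\delta_k,\qquad k=k(a). \tag{9}$$

There are three cases.

- If $k>K$, then $S(a)\ge F^*(u)-\tau_j\eta/K$, and (7) gives (9).
- If $k\le K$ and $a=a_k$, then $S(a)\ge m_k-\delta_K>m+3\delta_k$.
- If $k\le K$ and $a\ne a_k$, Proposition 2(i) gives $h<k$ with $a_h$ between $a$ and $\bar y_j$. Since $G(\bar y_j)\le g_0\le G(a)+\delta_K$, convexity gives $G(a_h)\le G(a)+\delta_K$. Therefore
$$m\le m_h\le G(a)+2\delta_K-\frac{\tau_j\eta}{k-1}\le S(a)+2\delta_k-\frac\eta{k^2}\le S(a)-3\delta_k .$$

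An extension $y\in\mathbb D^d$ of $(u,a)$ has $\eta_{j+1}=\delta_k$. If $a$ is not retained, (5) and (9) give $F(y)-b_j(y)\ge S(a)-3\delta_k\ge m$.

On the other hand, any $a_l$ with $m_l=m$ is retained. By induction, its branch returns a point with $F-b_j\le S(a_l)\le m$. Hence the best result of the retained branches is a minimizer. Its value is at most $m\le F^*(u)$, by (7).

**Step 3: efficiency and incentives.** Let $y$ be the faithful output. Step 2 gives $F(y)\le F^*+b_1(y)\le F^*+\varepsilon$.

Suppose follower $i$ alone deviates, in any way. The outcome, including the default outcome, corresponds to some $y'\in\mathbb D^d$, and the other followers report their true costs there. His net cost is therefore $F(y')-b_1(y')$. By Step 2 this is at least $F(y)-b_1(y)$, his net cost when faithful. This proves (a).

Part (c) follows because the compact sets $\{F\le F^*+\varepsilon\}$ shrink to the minimizer, the costs are continuous, and $0\le b_1\le\varepsilon$.

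**Step 4: branching.** Fix $u\in\mathbb D^{j-1}$. Whether $u$ is visited depends only on $\tau_1,\dots,\tau_{j-1}$. The numbers $\eta$, $K$ and $g_k$ computed at $u$ do not depend on the seed. For $k\le K$ consider

$$\Delta_k(\tau_j)=\max_{l\ne k}\,(m_k-m_l).$$

At most one index has $\Delta_k<0$, and every other retained index has $0\le\Delta_k\le4\delta_k$.

The function $\Delta_k$ is convex and piecewise linear. Its slopes $\eta(1/l-1/k)$ have absolute value at least $\eta/(2k^2)$. Treating its decreasing and increasing parts separately, we get

$$\Pr[\,0\le\Delta_k\le4\delta_k\,]\le2\cdot4\delta_k\cdot\frac{2k^2}\eta=\frac1{2dk^2}.$$

So a visited prefix has at most $1+1/d$ retained children in conditional expectation. The expected number of visited prefixes of length less than $d$ is at most $\sum_{j<d}(1+1/d)^j\le ed$. Multiplying by $3\bar K$ proves (b). ∎

Combining Theorem 1 with Proposition 1 gives a bound on the whole communication.

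**Corollary 1.** Under (4), the mechanism can be run with price responses and cost reports alone, in an expected number of rounds

$$O\Big(nd\,\big(d\log(2d)+\log(\Lambda/\varepsilon)\big)^2\Big).$$

**Remark 1.** The followers may know the seed in advance, so the incentive guarantee does not assume risk neutrality. In Corollary 1 the leader can compute $\bar K$ and revert to the default outcome if a loop exceeds it. Every run is then finite, whatever the followers report.

## V. Limits of Faithful Consensus Implementation

We now show that the expectation in Corollary 1 cannot be replaced by a worst-case bound. Consider two followers with the consensus constraint $x_1=x_2\in\mathbb R^d$, where $d\ge3$.

Say that $f$ has *curvature in* $[\mu,M]$ if $f-\frac\mu2\|\cdot\|^2$ and $\frac M2\|\cdot\|^2-f$ are convex. Such a function has a Lipschitz gradient. For $\sigma\in(0,1/4]$, let $\mathcal F_\sigma$ be the set of costs with curvature in $[\sigma/2,1/\sigma]$, $|f(0)|\le1$ and $\|\nabla f(0)\|\le6d/\sigma$.

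**Definition 3.** In a *query*, the leader sends a closed proper convex function $\pi$ to one follower. The follower returns the minimizer $x$ of $v_i+\pi$, together with $v_i(x)$ and $\nabla v_i(x)$. We say that he *answers at* $x$. In a *query mechanism*, each query, the feasible decision and the taxes are determined by a random seed and the earlier answers. The run is assumed to depend measurably on the seed and the costs.

A linear $\pi$ gives a *price query*, as in (3). The indicator function of a point gives a *point query*. Quadratic $\pi$ cover proximal methods and the alternating direction method of multipliers.

**Theorem 2.** Suppose a query mechanism is incentive compatible for every seed and makes at most $H$ queries in every faithful run. Suppose that, for every type profile, its decision costs at most $1$ more than the optimum with probability at least $2/3$.

(a) If follower 1 has type space $\mathcal F_\sigma$, follower 2 has cost $\|x\|^2/(d-2)$, and only price and point queries are used, then

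$$H+1\ge\frac1{50}\Big(\frac2{1+2\sigma}\Big)^d.$$

(b) If both followers have type space $\mathcal F_\sigma$ and all queries are allowed, then

$$H+1\ge\frac15\Big(\frac4{3+2\sigma}\Big)^d.$$

As in Dobzinski [15], we work with the menu of decisions and taxes that one follower faces. We show that a constant fraction of random types choose from a countable part of this menu. We then construct a type that is indifferent among exponentially many entries. The count in Step 4 is a weighted analogue of the mean degree $2^d$ of random Gabriel graphs [16], and the smoothing in Step 5 follows Lasry and Lions [17].

*Proof.* Put $\lambda=\frac12-\sigma$, $\alpha=\sigma/4$ and $\rho=3d$. Let $B_\rho$ be the ball of radius $\rho$ about the origin, and normalize volume so that $|B_\rho|=1$.

**Step 1: random types.** Enumerate the open balls $U_1,U_2,\dots$ with rational centers and radii. Let $\varphi_l$ be a smooth function equal to $1$ on $U_l$ and supported in the closed concentric ball $U_l'$ of twice the radius. Let the vectors $\xi_l$ be independent and uniform on small balls about the origin. Choose their radii so that the series

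$$\zeta(x)=\sum_l\varphi_l(x)\,\xi_l^Tx$$

always converges in $C^2$, with $|\zeta|$, $\|\nabla\zeta\|$ and $\|\nabla^2\zeta\|$ at most $\alpha$ everywhere. Independently, let $z$ be uniform on $B_\rho$. Give follower 1 the cost

$$f(x)=h(x)-z^Tx,\qquad h(x)=\tfrac12\|x\|^2+\zeta(x),$$

which belongs to $\mathcal F_\sigma$. In case (b), give follower 2 an independent cost of the same form, with vector $z'$.

Let $\hat x$ be the decision and $\hat g=\nabla f(\hat x)$. For Steps 1–3 only, append a point query at $\hat x$ to each follower, so that both answer there at some time.

In case (a), let $E$ be the event that $\hat x$ costs at most $1$ more than the optimum. By averaging, fix a seed with $\Pr[E]\ge2/3$.

In case (b), let $E$ require in addition that follower 2 answers at $\hat x$ before follower 1 first does. After exchanging the followers if necessary, we can fix a seed and a cost of follower 2 with $\Pr[E]\ge1/3$.

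Completing the square in the total cost shows that, on $E$,

$$\|\hat x-(1-2/d)z\|\le2\ \text{ in (a)},\qquad\|\hat x-(z+z')/2\|\le2\ \text{ in (b)}. \tag{10}$$

**Step 2: the menu.** By incentive compatibility, all types of follower 1 that lead to a decision $x$ pay the same tax $r(x)$. Put $r(x)=+\infty$ if no type leads to $x$. Since any type can imitate any other,

$$\hat x\text{ minimizes }f+r,\quad\text{for every }f\in\mathcal F_\sigma. \tag{11}$$

Let $M=1/\sigma$ and $\bar r=r+\frac M2\|\cdot\|^2$. By (11) and the upper curvature bound,

$$\bar r(x)\ge\bar r(\hat x)+(M\hat x-\hat g)^T(x-\hat x)\quad\text{for all }x.$$

The supremum $\Psi$ of these affine functions over all types is convex, and $M\hat x-\hat g\in\partial\Psi(\hat x)$.

Put $\omega=(M+1)\hat x-\hat g$. For any two types, monotonicity of $\partial\Psi$ gives $\|\hat x-\hat x'\|\le\|\omega-\omega'\|$. Hence $\hat x=X(\omega)$ and $\hat g=\Gamma(\omega)$ for Lipschitz maps $X$ and $\Gamma$, which we extend to the closure of the set of attained $\omega$. Define

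$$\mathcal A=\{s:|X^{-1}(s)|>0\},\qquad\mathcal B=\{g:|\Gamma^{-1}(g)|>0\}.$$

Both sets are countable.

**Step 3: countably many choices.** We claim that almost surely on $E$, we have $\hat x\in\mathcal A$ or $\hat g\in\mathcal B$ in case (a), and $\hat x\in\mathcal A$ in case (b).

Let $E_{\nu,l}$ be the part of $E$ on which follower 1 first answers at $\hat x$ in query $\nu$, the point $\hat x$ lies in $U_l$, and all his earlier answers are at points outside $U_l'$. These countably many events cover $E$.

Fix $z$ and all coefficients except $\xi_l$, and suppose $E_{\nu,l}$ occurs for some value of $\xi_l$. Changing $\xi_l$ does not change $f$ near the earlier answer points, and a local minimizer of the strictly convex function $f+\pi$ is its unique minimizer. By induction, the first $\nu-1$ answers are the same for all $\xi_l$. So is query $\nu$.

Now let $\xi_l$ range over the values for which $E_{\nu,l}$ occurs. In case (a), query $\nu$ fixes $\hat x$ if it is a point query and fixes $\hat g$ if it is a price query. In case (b), $\hat x$ is one of the finitely many earlier answer points of follower 2. In either case, the values of $\xi_l$ that violate the claim have $\omega$ in a null set, by the definitions of $\mathcal A$ and $\mathcal B$.

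Let $f^-$ denote $f$ without its $l$-th term. Since $\hat x\in U_l$,

$$\xi_l=\Gamma(\omega)-\nabla f^-(X(\omega)).$$

This is a Lipschitz function of $\omega\in\mathbb R^d$, so the violating values of $\xi_l$ form a null set. Fubini's theorem proves the claim.

**Step 4: a volume count.** Fix all the $\xi_l$ so that the set $Z\subset B_\rho$ of vectors $z$ satisfying both $E$ and the claim has volume at least $2/3$ in (a), or $1/3$ in (b).

In case (a), we first discard the vectors with $\hat g\in\mathcal B$. For $g\in\mathcal B$ let $Z^g=\{z\in Z:\hat g=g\}$. On this set $z+g=\nabla h(\hat x)$, so (10) places $Z^g+g$ in the ball of radius $(1-2/d)\rho+3=(1-1/d)\rho$.

The map $\nabla h$ is injective and Lipschitz. A point common to two of these translates is thus the image of a point where $\Psi$ has two subgradients. Such points form a null set. Hence

$$\sum_{g\in\mathcal B}|Z^g|\le(1-1/d)^d\le1/e.$$

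For $s\in\mathcal A$ let $Z_s=\{z\in Z:\hat x=s\}$. We have shown that $\sum_s|Z_s|$ is at least $2/3-1/e$ in (a), and at least $1/3$ in (b).

By (10), all the translates $Z_s-\lambda s$ lie in one ball $W$, of radius $(1-\lambda)\rho+4$ in (a) and $(1-\lambda/2)\rho+1$ in (b). Therefore

$$|W|\le e^{8/3}(1-\lambda)^d\ \text{ in (a)},\qquad|W|\le e^{4/9}(1-\lambda/2)^d\ \text{ in (b)}.$$

Some point $w$ lies in at least $\sum_s|Z_s|/|W|$ of the translates. Note that $(2/3-1/e)e^{-8/3}>1/50$ and $e^{-4/9}/3>1/5$. We obtain a finite set $T$, whose cardinality is at least the right-hand side of the asserted bound, such that

$$w+\lambda s\in Z_s\quad\text{for all }s\in T. \tag{12}$$

**Step 5: a type that is indifferent on $T$.** Put

$$\psi(x)=r(x)+h(x)-w^Tx-\tfrac\lambda2\|x\|^2.$$

By (11) and (12), $\psi(x)\ge\psi(s)-\frac\lambda2\|x-s\|^2$ for all $s\in T$ and all $x$. Define

$$\ell(x)=\max_{s\in T}\Big[\psi(s)-\tfrac\lambda2\|x-s\|^2\Big],\qquad\chi(x)=\min_{x'}\Big[\ell(x')+\tfrac14\|x-x'\|^2\Big].$$

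Then $\chi\le\ell\le\psi$. Since $\lambda<1/2$, the function $\chi$ is finite and equals $\psi$ on $T$.

The function $\chi-\frac14\|\cdot\|^2$ is an infimum of affine functions, hence concave. With $\kappa=\frac1{4\sigma}-\frac12$ we also have

$$\chi(x)+\tfrac\kappa2\|x\|^2=\min_{x'}\Big[\ell(x')+\tfrac\lambda2\|x'\|^2+\tfrac\sigma2\big\|x'-\tfrac x{2\sigma}\big\|^2\Big].$$

The bracket is jointly convex in $(x,x')$, so the left side is convex. Thus $\chi$ has curvature in $[-\kappa,1/2]$. Moreover $\nabla\chi(s)=0$ for $s\in T$, since $\chi(x)\le\chi(s)+\frac14\|x-s\|^2$.

Consider the cost

$$f^\sharp(x)=h(x)-w^Tx-\tfrac\lambda2\|x\|^2-\chi(x)+\chi(0).$$

It has curvature in $[\frac{3\sigma}4,\frac{5\sigma}4+\frac1{4\sigma}]$, and $f^\sharp(0)=0$. For $s\in T$ we have $\|s\|\le\rho+2$ and $\nabla f^\sharp(s)=\nabla h(s)-(w+\lambda s)$. Hence

$$\|\nabla f^\sharp(0)\|\le2\rho+3+(\rho+2)/\sigma<6d/\sigma .$$

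So $f^\sharp$ satisfies all the bounds defining $\mathcal F_\sigma$ strictly. Since $f^\sharp+r=\psi-\chi+\chi(0)$, every point of $T$ minimizes $f^\sharp+r$.

**Step 6: the ties must be inspected.** Run the original mechanism on $f^\sharp$. If $T$ has more than $H+1$ points, some $s\in T$ is neither an answer point nor the decision.

Subtract from $f^\sharp$ a small smooth bump that is positive at $s$ and vanishes near all the answer points and the decision. The new cost lies in $\mathcal F_\sigma$ and produces the same answers, hence the same decision. Its owner strictly prefers $s$ at the tax $r(s)$, which contradicts (11). Therefore $T$ has at most $H+1$ points. ∎

**Remark 2.** The base $2$ is optimal. For $\sigma=1/(2d)$, Theorem 2(a) gives $H+1\ge2^d/(50e)$ on instances that satisfy (4) with $\Lambda=d^{O(1)}$.

A matching upper bound follows from known results. The centerpoint algorithm [12, Section 2] exactly minimizes a convex function over the integer points of a box of side $B\ge2$, using $O(d2^d\log B)$ value and subgradient evaluations. Apply it to $F$ on the grid of mesh $\varepsilon/(L\sqrt d)$ in $[-2D,2D]^d$, and charge $t_i=\sum_{l\ne i}\hat v_l$. Since any deviation still leads to a grid point, this deterministic mechanism is incentive compatible [7]. It is $\varepsilon$-efficient and takes $O(d2^d\log(\Lambda/\varepsilon))$ rounds of point queries.

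**Remark 3.** Good conditioning does not remove the obstacle. For $\sigma=1/4$, the negative dual function in case (a) has curvature in $[\frac{d-2}2+\frac14,\frac{d-2}2+8]$. Dual decomposition with a constant step then reaches gap $\varepsilon$ in $O(\log(d/\varepsilon))$ rounds, which suffices for the approximate guarantee of [1]. Exact deterministic incentives on the same instances require $\Omega((4/3)^d)$ queries.

## VI. Conclusions

We strengthened the asymptotic incentive compatibility of dual decomposition to exact incentive compatibility at every accuracy. With a public random seed, the expected overhead is polynomial in the dimension and in $\log(1/\varepsilon)$. Without one, the worst-case number of price and point queries is $2^d$ up to polynomial factors. As in [1], the equilibrium is ex-post Nash and the taxes need not balance the budget. The lower bound concerns query mechanisms, and we do not know whether it extends to protocols with arbitrary additional messages.
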